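# PONTRYAGIN'S PRINCIPLE FOR PARABOLIC CONTROL PROBLEMS WITH MIXED INTEGRAL CONSTRAINTS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Pontryagin principle of Casas, Raymond and Zidani for boundary control of semilinear parabolic equations. Controls lie in $L^\sigma$, $\sigma>N+1$, states are continuous weak solutions, and the state constraint is given by a closed convex set of finite codimension. The assumptions on the data are somewhat weaker than theirs. A single application of Schauder's theorem shows that a cone of variations is not dense, and the Hahn–Banach theorem then gives the multipliers.

**Key words.** Optimal control, boundary controls, semilinear parabolic equations, state constraints, Pontryagin's principle, Schauder's theorem.

**AMS subject classifications.** 49K20, 35K20

## 1. Introduction

Fix $T>0$, a bounded open set $\Omega\subset\mathbb R^N$ ($N\ge2$) with Lipschitz boundary $\Gamma$, and finite exponents $q>N/2+1$ and $\sigma>N+1$. Put $Q=\Omega\times]0,T[$ and $\Sigma=\Gamma\times]0,T[$. Given $y_0\in C(\overline\Omega)$, a *state* for a control $v\in L^\sigma(\Sigma;\mathbb R^k)$ is a continuous weak solution of

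$$\frac{\partial y}{\partial t}+Ay+f(x,t,y)=0\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+g(s,t,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0. \tag{1.1}$$

Let $V_{ad}$ consist of the controls that take their values in prescribed sets $V(s,t)\subset\mathbb R^k$ almost everywhere and satisfy

$$\int_\Sigma h_i(s,t,v)=0\quad(1\le i\le\ell_0),\qquad \int_\Sigma h_i(s,t,v)\le0\quad(\ell_0<i\le\ell). \tag{1.2}$$

With $\overline D$ a nonempty compact subset of $\overline Q$, the remaining constraints are

$$\Phi(y)\in\mathcal C\subset C(\overline D), \tag{1.3}$$

$$\int_\Sigma \Psi_i(s,t,y,v)=0\quad(1\le i\le m_0),\qquad \int_\Sigma \Psi_i(s,t,y,v)\le0\quad(m_0<i\le m). \tag{1.4}$$

A pair $(y,v)$ is *feasible* if $v\in V_{ad}$, $y$ is a state for $v$, and (1.3), (1.4) hold. Problem $(P)$ is to minimize

$$J(y,v)=\int_QF(x,t,y)+\int_\Sigma G(s,t,y,v)+\int_\Omega L(x,y(T))$$

over the feasible pairs.

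Casas, Raymond and Zidani [5, Theorem 2.1] proved a Pontryagin principle for $(P)$ in which (1.2) carries no multiplier. Like [4, 10, 14], they apply Ekeland's principle to penalized problems. This requires a renorming of $C(\overline D)$, complete metric spaces of truncated controls, semicontinuity results, and global solvability of (1.1). It also requires $L^\infty$ estimates uniform in the zero order coefficients, a passage to the limit in approximate optimality systems, and a separate argument that the limit multiplier is nonzero.

The proof below has none of these steps. We linearize once, at the optimal pair, and form a convex cone of variations. If this cone were dense, one fixed point would solve the state equation and the equality constraints simultaneously, and would give a feasible pair of lower cost. So the cone has a nonzero supporting functional, and this is the multiplier. From parabolic theory we use only the $L^2$ theory and the interior Hölder estimate for linear equations. No result of [5] is used.

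The ingredients are classical. Separation justified by a fixed point theorem is the original method of [13]; see [12] for a recent account. Halkin [7] combined it with Lyapunov's convexity theorem, and mixtures of finitely many controls are central in [8]. The closest work in spirit is that of Avakov and Magaril-Il'yaev [3], who use Schauder's theorem to obtain a short proof for ordinary differential equations. Diffuse perturbations go back to Li and Yao (see [10]), and the use of Lyapunov's theorem to preserve (1.2) and the $L^\sigma$ distance is taken from [5]. Reduction to interior regularity by reflection is also standard; see [11]. The contribution of this paper is to arrange these ideas so that they cover $(P)$, including the constraint (1.3), without penalization.

The theorem is stated in Section 2. Section 3 treats the linearized equation and its adjoint, Section 4 constructs the perturbations, and Section 5 concludes.

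## 2. Main results

We write $\|\cdot\|_\infty$ for the norm of $C(\overline Q)$ and $\|\cdot\|_\sigma$ for that of $L^\sigma(\Sigma)$, scalar or vector valued. A prime on an exponent denotes its conjugate, $\mathcal M$ denotes Radon measures, and $\overline\Omega_T=\overline\Omega\times\{T\}$. The arguments $(x,t)$ and $(s,t)$ are usually omitted, and $\Phi(y)$ means $\Phi(y|_{\overline D})$.

### 2.1. Assumptions

**(A1)** The operator is $Ay=-\sum_iD_i\big(\sum_ja_{ij}D_jy+a_iy\big)+\sum_ib_iD_iy$. Here $a_{ij}\in L^\infty(Q)$, $a_i,b_i\in L^{2q}(Q)$, and $\sum_{i,j}a_{ij}\xi_i\xi_j\ge\Lambda|\xi|^2$ on $\mathbb R^N$ for some $\Lambda>0$.

**(A2)** The functions $f,g,F,G,L,\Psi$ are differentiable in $y$. These functions, their $y$-derivatives, and $h$ are measurable in the space and time variables and continuous in $(y,v)$.

**(A3)** For each $r>0$ there are $M_1\in L^q(Q)$, $M_2\in L^\sigma(\Sigma)$, $M_3\in L^1(\Omega)$, $M_4\in L^1(Q)$, $M_5\in L^1(\Sigma)$ and $C>0$ such that, for $|y|\le r$ and all $v$,

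$$|f|+|f'_y|\le M_1,\qquad |g|+|g'_y|\le M_2+C|v|,\qquad |L|+|L'_y|\le M_3,$$

$$|F|+|F'_y|\le M_4,\qquad |G|+|G'_y|+|\Psi|+|\Psi'_y|+|h|\le M_5+C|v|^\sigma .$$

**(A4)** The map $\Phi:C(\overline D)\to C(\overline D)$ is Fréchet differentiable. The set $\mathcal C$ is closed, convex and of finite codimension in the sense of [10]: it lies in a closed affine subspace of finite codimension and has an interior point relative to that subspace.

Assumptions (A1)–(A8) of [5] imply these. To get (A3), integrate the bounds on the $y$-derivatives assumed there, and note that $|v|^{\bar\sigma}\le1+|v|^\sigma$ for the auxiliary exponent $\bar\sigma<\sigma$ of that paper.

Set $\mathcal E=L^2(0,T;H^1(\Omega))\cap C([0,T];L^2(\Omega))$ and

$$\mathfrak a_0(y,\zeta)=\int_Q\Big(\sum_{i,j}a_{ij}D_jy\,D_i\zeta+\sum_i(a_iy\,D_i\zeta+b_iD_iy\,\zeta)\Big).$$

A continuous weak solution of (1.1) is a function $y\in\mathcal E\cap C(\overline Q)$ such that

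$$-\int_Qy\,\partial_t\zeta+\mathfrak a_0(y,\zeta)+\int_Qf(y)\zeta+\int_\Sigma g(y,v)\zeta=\int_\Omega y_0\zeta(0)$$

for all $\zeta\in C^1(\overline Q)$ with $\zeta(T)=0$. By mollification, Lipschitz test functions are then allowed too.

This is the notion of weak solution in [5, Section 3.1]. In formulating $(P)$, that paper also lists the property $y\in W(0,T)$, that is, $\partial_ty\in L^2(0,T;H^1(\Omega)')$. It does not act as a constraint there, since [5, Theorem 3.1] asserts it for the state of every control. We therefore omit it, and we neither use nor reprove that regularity assertion.

### 2.2. Statement of the main result

A feasible pair $(\bar y,\bar v)$ is a *local solution* of $(P)$ if, for some $\epsilon_0>0$, it minimizes $J$ among the feasible pairs with $\|y-\bar y\|_\infty+\|v-\bar v\|_\sigma\le\epsilon_0$. Every solution is a local solution. The Hamiltonian is

$$H_\Sigma(y,v,p,\nu,\lambda)=\int_\Sigma\big[\nu G(y,v)-p\,g(y,v)+\lambda\cdot\Psi(y,v)\big]. \tag{2.1}$$

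**THEOREM 2.1.** *Assume (A1)–(A4), and let $(\bar y,\bar v)$ be a local solution of $(P)$. There are $\bar\nu\in\mathbb R$, $\bar\lambda\in\mathbb R^m$, $\bar\mu\in\mathcal M(\overline D)$ and $\bar p\in L^1(0,T;W^{1,1}(\Omega))$ with the following properties:*

$$(\bar\nu,\bar\lambda,\bar\mu)\ne0,\qquad\bar\nu\ge0,\qquad \bar\lambda_i\ge0\ \text{ and }\ \bar\lambda_i\int_\Sigma\Psi_i(\bar y,\bar v)=0\quad(m_0<i\le m), \tag{2.2}$$

$$\langle\bar\mu,c-\Phi(\bar y)\rangle\le0\qquad\text{for all }c\in\mathcal C, \tag{2.3}$$

$$\begin{cases}-\dfrac{\partial\bar p}{\partial t}+A^*\bar p+f'_y(\bar y)\bar p=\bar\nu F'_y(\bar y)+[\Phi'(\bar y)^*\bar\mu]|_Q&\text{in }Q,\\[2mm] \dfrac{\partial\bar p}{\partial n_{A^*}}+g'_y(\bar y,\bar v)\bar p=\bar\nu G'_y(\bar y,\bar v)+\bar\lambda\cdot\Psi'_y(\bar y,\bar v)+[\Phi'(\bar y)^*\bar\mu]|_\Sigma&\text{on }\Sigma,\\[2mm] \bar p(T)=\bar\nu L'_y(\bar y(T))+[\Phi'(\bar y)^*\bar\mu]|_{\overline\Omega_T}&\text{on }\overline\Omega,\end{cases} \tag{2.4}$$

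$$\bar p\in L^{\delta'}(0,T;W^{1,d'}(\Omega))\qquad\text{whenever }\ \frac N{2d}+\frac1\delta<\frac12, \tag{2.5}$$

$$H_\Sigma(\bar y,\bar v,\bar p,\bar\nu,\bar\lambda)=\min_{v\in V_{ad}}H_\Sigma(\bar y,v,\bar p,\bar\nu,\bar\lambda). \tag{2.6}$$

Here $A^*$ is the formal adjoint of $A$, and (2.4) is meant in the sense of Definition 3.2.

### 2.3. Local solutions and the pointwise principle

Theorem 2.1 covers local solutions in $L^\sigma(\Sigma)$. It therefore contains [5, Corollary 2.2], where the minimum is taken only over controls near $\bar v$. The pointwise principle follows in the usual way.

**COROLLARY 2.2.** *In Theorem 2.1, suppose that (1.2) is absent and that $V$ is measurable with nonempty closed values. Then, almost everywhere on $\Sigma$, $\bar v(s,t)$ minimizes $\mathcal H(\xi)=\bar\nu G(\bar y,\xi)-\bar p\,g(\bar y,\xi)+\bar\lambda\cdot\Psi(\bar y,\xi)$ over $\xi\in V(s,t)$.*

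*Proof.* By Castaing's theorem, $V$ has measurable selections $w_1,w_2,\dots$ whose values are dense in $V(s,t)$. Let $E$ be a measurable set on which $w_n$ is bounded. Applying (2.6) to the control equal to $w_n$ on $E$ and to $\bar v$ elsewhere gives $\int_E[\mathcal H(w_n)-\mathcal H(\bar v)]\ge0$. Hence $\mathcal H(\bar v)\le\mathcal H(w_n)$ almost everywhere, for all $n$. Continuity in $\xi$ finishes the proof. □

## 3. State and adjoint equations

### 3.1. Linearized state equation

Fix $a\in L^q(Q)$ and $b\in L^\sigma(\Sigma)$. Constants may depend on them. Write $[\phi,\psi]$ for the functional $\zeta\mapsto\int_Q\phi\zeta+\int_\Sigma\psi\zeta$, and set $\mathfrak a(z,\zeta)=\mathfrak a_0(z,\zeta)+[az,bz](\zeta)$. For a functional $\varphi$, consider the problem

$$-\int_Qz\,\partial_t\zeta+\mathfrak a(z,\zeta)=\varphi(\zeta)\qquad\text{for all }\zeta\in C^1(\overline Q)\text{ with }\zeta(T)=0. \tag{3.1}$$

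When $\varphi=[\phi,\psi]$, this is the weak form of $\partial_tz+Az+az=\phi$, $\partial z/\partial n_A+bz=\psi$, $z(0)=0$.

Call $(\delta,d)\in\,]1,\infty[^2$ *admissible* if $\frac N{2d}+\frac1\delta<\frac12$. We use two classical facts.

**(E)** *Energy theory* [9, Chapter III, §§2–5]. For each $\varphi$ in the dual of $L^2(0,T;H^1(\Omega))$, problem (3.1) has a unique solution $z=S\varphi$ in $\mathcal E$, and $\|S\varphi\|_{\mathcal E}\le C\|\varphi\|$.

The Galerkin and Gronwall arguments behind (E) apply because the part of $\mathfrak a(z,z)$ at time $t$ is at least $\frac\Lambda2\|z\|_{H^1}^2-c(t)\|z\|_{L^2}^2$, with the integrable function

$$c(t)=C\Big(1+\int_\Omega\Big(|a|+\sum_i(a_i^2+b_i^2)\Big)^q+\int_\Gamma|b|^\sigma\Big).$$

This follows from the inequalities of Hölder and Young. Indeed, the norms of $z$ in $L^{2q'}(\Omega)$ and $L^{2\sigma'}(\Gamma)$ are at most $C\|z\|_{H^1}^\theta\|z\|_{L^2}^{1-\theta}$, with $\theta=\frac N{2q}$ and $\theta=\frac12+\frac{N-1}{2\sigma}$ respectively.

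**(H)** *Interior Hölder estimate* [2], restated in [1]. Let $A$ satisfy (A1) on a bounded open cylinder $U\times I$, and let $(\delta,d)$ be admissible. Suppose that $z\in L^2(I;H^1(U))\cap L^\infty(I;L^2(U))$ solves $\partial_tz+Az=\xi_0-\operatorname{div}\xi$ in distributions. Then on each compact subset of $U\times I$,

$$\|z\|_{C^\beta}\le C\big(\|z\|_{L^2(U\times I)}+\|(\xi_0,\xi)\|_{L^\delta(I;L^d(U))}\big),$$

where $\beta>0$ and $C$ do not depend on $z,\xi_0,\xi$.

For admissible $(\delta,d)$, put $X_{\delta,d}=L^{\delta'}(0,T;W^{1,d'}(\Omega))$. This space is reflexive. Since $\delta,d>2$, it contains $L^2(0,T;H^1(\Omega))$ densely, so $S$ is defined on its dual $X'_{\delta,d}$. The conditions on $q$ and $\sigma$ provide three admissible pairs:

1. $(q,d)$ with $\max(0,\frac1q-\frac1N)<\frac1d<\frac1N(1-\frac2q)$. By Sobolev's theorem, $\phi\mapsto[\phi,0]$ is bounded from $L^q(Q)$ to $X'_{q,d}$.
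2. $(\sigma,d)$ with $d=\frac{N\sigma}{N-1}$. By the trace theorem, $\psi\mapsto[0,\psi]$ is bounded from $L^\sigma(\Sigma)$ to $X'_{\sigma,d}$.
3. $(2q,2q)$. The functional $\zeta\mapsto\int_Q\xi\cdot\nabla\zeta$ lies in $X'_{2q,2q}$ when $\xi\in L^{2q}(Q)^N$.

**THEOREM 3.1.** *Under (A1), $S$ is compact from $X'_{\delta,d}$ to $C(\overline Q)$ for every admissible pair. In particular, $(\phi,\psi)\mapsto S[\phi,\psi]$ is compact from $L^q(Q)\times L^\sigma(\Sigma)$ to $C(\overline Q)$.*

*Proof.* We first treat the operator $S_0$ corresponding to $a=b=0$. Let $\|\varphi\|_{X'_{\delta,d}}\le1$. By the Hahn–Banach theorem, $\varphi(\zeta)=\int_Q(\xi_0\zeta+\xi\cdot\nabla\zeta)$ with $(\xi_0,\xi)$ in a fixed ball of $L^\delta(0,T;L^d(\Omega))$.

For $t\notin\,]0,T[$, extend $(a_{ij})$ by $\Lambda$ times the identity and the other data by zero. Solve up to time $T+1$, and put $z=0$ for $t<0$. This extends $S_0\varphi$ to a weak solution $z$ on $\Omega\times I$, where $I=\,]-1,T+1[$. By (E) and (H), $z$ satisfies a Hölder bound independent of $\varphi$ near each point of $\Omega\times[0,T]$.

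In suitable coordinates, a point of $\Gamma$ has a neighborhood $U=\{|x'|<r,\ |x_N-\gamma(x')|<r\}$, with $\gamma$ Lipschitz, in which $\Omega$ is given by $x_N>\gamma(x')$. The map $R(x)=(x',2\gamma(x')-x_N)$ is a volume preserving Lipschitz involution of $U$ that fixes $\Gamma\cap U$. Its Jacobian matrix $M$ is bounded and equals its own inverse. For $x\in\Omega\cap U$, define the solution and the data at $(Rx,t)$ to be

$$z,\qquad\xi_0,\qquad M\xi,\qquad M(a_i)_i,\qquad M(b_i)_i,\qquad M(a_{ij})M^{\top},$$

all evaluated at $(x,t)$.

The extended operator satisfies (A1) on $U\times I$. The extended $z$ lies in $L^2(I;H^1(U))$ because its two traces on $\Gamma$ agree. Given $\zeta\in C^1_c(U\times I)$, test the equation on $\Omega\times I$ with $\zeta+\zeta\circ R$, and change variables in the terms containing $\zeta\circ R$. The result says that $z$ solves the extended equation in $U\times I$.

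So (H) applies near $\Gamma\times[0,T]$ as well. A finite covering of $\overline Q$ and the Arzelà–Ascoli theorem show that $S_0$ is compact.

For general $a$ and $b$, the operator $Bz=S_0[az,bz]$ is thus compact on $C(\overline Q)$. If $z+Bz=S_0\varphi$, then $z$ lies in $\mathcal E$ and solves (3.1), so $z=S\varphi$. Taking $\varphi=0$ shows that $\mathrm{Id}+B$ is injective. By the Fredholm alternative it is invertible, and $S=(\mathrm{Id}+B)^{-1}S_0$ is compact. □

### 3.2. Adjoint equation

For $\mathfrak m\in\mathcal M(\overline Q)$, consider

$$-\frac{\partial p}{\partial t}+A^*p+ap=\mathfrak m|_Q,\qquad\frac{\partial p}{\partial n_{A^*}}+bp=\mathfrak m|_\Sigma,\qquad p(T)=\mathfrak m|_{\overline\Omega_T}. \tag{3.2}$$

**DEFINITION 3.2** (as in [5]). *We say that $p\in L^1(0,T;W^{1,1}(\Omega))$ solves (3.2) if $ap$, $a_iD_ip$, $b_ip\in L^1(Q)$, $bp\in L^1(\Sigma)$, and*

$$\int_Qp\,\partial_ty+\mathfrak a(y,p)=\langle\mathfrak m,y\rangle\qquad\text{for all }y\in C^1(\overline Q)\text{ with }y(0)=0.$$

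**THEOREM 3.3.** *Under (A1), problem (3.2) has a solution $p$ that lies in $X_{\delta,d}$ for every admissible pair and satisfies*

$$\int_\Sigma p\,\psi=\langle\mathfrak m,S[0,\psi]\rangle\qquad\text{for all }\psi\in L^\sigma(\Sigma). \tag{3.3}$$

*Proof.* By Theorem 3.1 and reflexivity, there is $p\in X_{\delta,d}$ such that

$$\varphi(p)=\langle\mathfrak m,S\varphi\rangle\qquad\text{for all }\varphi\in X'_{\delta,d}. \tag{3.4}$$

The choices $\varphi=[\phi,0]$ with $\phi\in L^\infty(Q)$ show that $p$ does not depend on $(\delta,d)$. The three pairs listed above give $p\in L^{q'}(Q)$, $p|_\Sigma\in L^{\sigma'}(\Sigma)$ and $D_ip\in L^{(2q)'}(Q)$. This yields the required integrability, and (3.3) is a case of (3.4).

If $y\in C^1(\overline Q)$ and $y(0)=0$, then $y=S\varphi$ for $\varphi(\zeta)=\int_Q\zeta\,\partial_ty+\mathfrak a(y,\zeta)$. This $\varphi$ is a sum of three functionals of the types listed above, with

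$$\phi=\partial_ty+\sum_ib_iD_iy+ay,\qquad\psi=by,\qquad\xi_i=\sum_ja_{ij}D_jy+a_iy.$$

Apply (3.4) to each of them and add. □

## 4. Technical results

From now on (A1)–(A4) hold, $(\bar y,\bar v)$ is a local solution of $(P)$, and $S$ corresponds to $a=f'_y(\bar y)$ and $b=g'_y(\bar y,\bar v)$.

### 4.1. Fixed point form of the problem

For $z\in C(\overline Q)$ and $v\in L^\sigma(\Sigma)$, set

$$\mathcal T(z,v)=S\big[f(\bar y)+az-f(\bar y+z),\ \ g(\bar y,\bar v)+bz-g(\bar y+z,v)\big].$$

Adding (3.1) to the equation for $\bar y$ shows that

$$z=\mathcal T(z,v)\quad\Longrightarrow\quad\bar y+z\text{ is a state for }v. \tag{4.1}$$

We abbreviate $z_v=\mathcal T(0,v)=S[0,g(\bar y,\bar v)-g(\bar y,v)]$.

The increments of the cost and of the constraints form one map with values in $Y=\mathbb R\times\mathbb R^m\times C(\overline D)$:

$$\mathcal J(z,v)=\Big(J(\bar y+z,v)-J(\bar y,\bar v),\ \int_\Sigma[\Psi(\bar y+z,v)-\Psi(\bar y,\bar v)],\ \Phi(\bar y+z)-\Phi(\bar y)\Big).$$

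With all derivatives evaluated at $(\bar y,\bar v)$, put

$$\mathcal J'z=\Big(\int_QF'_yz+\int_\Sigma G'_yz+\int_\Omega L'_yz(T),\ \int_\Sigma\Psi'_yz,\ \Phi'(\bar y)z\Big).$$

**LEMMA 4.1.** *The maps $\mathcal T$ and $\mathcal J$ are continuous on $C(\overline Q)\times L^\sigma(\Sigma)$, and $\mathcal T$ takes bounded sets to relatively compact subsets of $C(\overline Q)$. As $(z,v)\to(0,\bar v)$,*

$$\mathcal T(z,v)=z_v+o(\|z\|_\infty),\qquad\mathcal J(z,v)=\mathcal J(0,v)+\mathcal J'z+o(\|z\|_\infty). \tag{4.2}$$

*Proof.* Every convergent sequence in $L^\sigma(\Sigma)$ has a dominated subsequence that converges almost everywhere. So, by (A2), (A3) and dominated convergence, $g$ and $g'_y$ define continuous maps from $C(\overline Q)\times L^\sigma(\Sigma)$ to $L^\sigma(\Sigma)$, bounded on bounded sets. Consequently

$$g(\bar y+z,v)-g(\bar y,v)-bz=z\int_0^1\big[g'_y(\bar y+\theta z,v)-g'_y(\bar y,\bar v)\big]\,d\theta$$

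is $o(\|z\|_\infty)$ in $L^\sigma(\Sigma)$. The same argument applies to $f$ in $L^q$ and to $F,G,L,\Psi$ in $L^1$. Theorem 3.1 and the differentiability of $\Phi$ give the assertions. □

### 4.2. Continuous families of diffuse perturbations

Lyapunov's convexity theorem states that, for $\omega\in L^1(\Sigma;\mathbb R^r)$ and measurable $E\subset\Sigma$, the integrals of $\omega$ over the measurable subsets of $E$ form a convex set. The following consequence is well known (compare [6, 7]).

**LEMMA 4.2.** *For every $\omega\in L^1(\Sigma;\mathbb R^r)$ there is a measurable $\tau:\Sigma\to[0,1]$ such that $\int_{\tau^{-1}(I)}\omega=|I|\int_\Sigma\omega$ for all intervals $I\subset[0,1]$.*

*Proof.* Split $\Sigma$ into two parts over which $\omega$ has equal integrals, split each part in the same way, and continue. Let $\beta_i(s,t)\in\{0,1\}$ record which half contains $(s,t)$ at stage $i$. The image of the measure $\omega\,ds\,dt$ under $(\beta_i)_{i\ge1}$ is $\int_\Sigma\omega$ times the fair coin-tossing measure, since the two agree on cylinder sets. Take $\tau=\sum_i2^{-i}\beta_i$. □

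**THEOREM 4.3.** *Let $v_1,\dots,v_n\in V_{ad}$ and $\eta>0$. There is a map $\alpha\mapsto v^\alpha$ from $\{\alpha\in[0,1]^n:\sum_j\alpha_j\le1\}$ to $V_{ad}$, continuous in $L^\sigma(\Sigma)$, such that*

$$\|v^\alpha-\bar v\|_\sigma^\sigma=\sum_j\alpha_j\|v_j-\bar v\|_\sigma^\sigma, \tag{4.3}$$

$$\mathcal J(0,v^\alpha)=\sum_j\alpha_j\mathcal J(0,v_j), \tag{4.4}$$

$$\Big\|z_{v^\alpha}-\sum_j\alpha_jz_{v_j}\Big\|_\infty\le\eta. \tag{4.5}$$

*Proof.* Put $v_0=\bar v$ and $\alpha_0=1-\sum_{j\ge1}\alpha_j$. The index $j=0$ contributes nothing to (4.3)–(4.5).

By Lemma 4.1, the functions $z_v$ with $|v|\le\max_{0\le j\le n}|v_j|$ are equicontinuous. Hence there is a finite set $\mathcal N\subset\overline Q$ such that two convex combinations of them that agree on $\mathcal N$ differ by at most $\eta$ on $\overline Q$. For $\mathbf x\in\mathcal N$, let $p_{\mathbf x}\in L^{\sigma'}(\Sigma)$ represent the functional $\psi\mapsto S[0,\psi](\mathbf x)$. Associate with each control $v$ the integrable vector function

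$$\omega(v)=\Big(1,\ h(v),\ |v-\bar v|^\sigma,\ G(\bar y,v),\ \Psi(\bar y,v),\ \big(p_{\mathbf x}\,(g(\bar y,\bar v)-g(\bar y,v))\big)_{\mathbf x\in\mathcal N}\Big).$$

Take $\tau$ from Lemma 4.2, applied to $(\omega(v_0),\dots,\omega(v_n))$. Cut $[0,1]$ into consecutive intervals $I_0,\dots,I_n$ of lengths $\alpha_0,\dots,\alpha_n$, and let $v^\alpha=v_j$ on $\tau^{-1}(I_j)$. Then $v^\alpha(s,t)\in V(s,t)$ almost everywhere, and

$$\int_\Sigma\omega(v^\alpha)=\sum_{j=0}^n\alpha_j\int_\Sigma\omega(v_j).$$

The component $h$ gives (1.2), so $v^\alpha\in V_{ad}$. The next three components give (4.3) and (4.4). The last ones say that $z_{v^\alpha}=\sum_j\alpha_jz_{v_j}$ on $\mathcal N$, which gives (4.5).

Because of the component $1$, each set $\tau^{-1}(I)$ has measure $|I|\,|\Sigma|$. Thus $v^\alpha$ depends continuously on $\alpha$ in measure, and hence in $L^\sigma(\Sigma)$, since $|v^\alpha|\le\max_j|v_j|$. □

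## 5. Proof of Pontryagin's principle

### 5.1. The cone of variations

Define $K\subset Y$ by

$$K=\;]-\infty,0]\times\{0\}^{m_0}\times\prod_{i>m_0}\Big]-\infty,-\int_\Sigma\Psi_i(\bar y,\bar v)\Big]\times\big(\mathcal C-\Phi(\bar y)\big).$$

Thus $\mathcal J(z,v)\in K$ means that $(\bar y+z,v)$ satisfies (1.3) and (1.4) and costs no more than $(\bar y,\bar v)$. The set $K$ is convex and contains $0$. By (A4), it lies in a closed subspace $Y_0$ of finite codimension, and its interior $K^\circ$ relative to $Y_0$ is not empty. Points of $K^\circ$ have a negative first coordinate.

For $v\in V_{ad}$, put

$$\Delta(v)=\mathcal J(0,v)+\mathcal J'z_v .$$

Let $\mathcal K$ be the convex cone generated by the vectors $\Delta(v)-\kappa$, where $v\in V_{ad}$ and $\kappa\in K$.

**PROPOSITION 5.1.** *The cone $\mathcal K$ is not dense in $Y$.*

*Proof.* Suppose that it is dense.

*Step 1. Finitely many variations.* Write $Y=Y_0\oplus Y_1$ with $\dim Y_1<\infty$, and let $\pi$ be the continuous projection onto $Y_1$ along $Y_0$. Fix $u\in K^\circ$ and a closed simplex $\Pi\subset Y_1$ that is a neighborhood of $0$ in $Y_1$. (If $Y_1=\{0\}$, take $\Pi=\{0\}$.) Choose $\epsilon>0$ so that

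$$\|w\|_Y\le2\epsilon\quad\Longrightarrow\quad-\pi w\in\Pi\ \text{ and }\ u+w-\pi w\in K^\circ. \tag{5.1}$$

At each vertex $e$ of $\Pi$, approximate $u+e$ within $\epsilon$ by an element of $\mathcal K$, and then interpolate using barycentric coordinates. This gives $v_1,\dots,v_n\in V_{ad}$, $\kappa_1,\dots,\kappa_n\in K$ and affine functions $c_j:\Pi\to[0,\infty[$ such that

$$\Big\|\sum_jc_j(e)\big(\Delta(v_j)-\kappa_j\big)-u-e\Big\|_Y\le\epsilon\qquad\text{for all }e\in\Pi. \tag{5.2}$$

*Step 2. Expansion.* Let $\rho>0$ satisfy $\rho(1+\sum_jc_j)\le1$ on $\Pi$. Apply Theorem 4.3 with $\eta=\rho^2$, and write $v_\rho(e)$ for the control $v^\alpha$ with $\alpha_j=\rho c_j(e)$. Set

$$r=1+\max_{e\in\Pi}\Big\|\sum_jc_j(e)z_{v_j}\Big\|_\infty,\qquad B_\rho=\{z\in C(\overline Q):\|z\|_\infty\le r\rho\}.$$

By (4.3), $v_\rho(e)\to\bar v$ in $L^\sigma(\Sigma)$ as $\rho\to0$, uniformly in $e$. So (4.2) and (4.5) give, uniformly for $(z,e)\in B_\rho\times\Pi$,

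$$\mathcal T(z,v_\rho(e))=\rho\sum_jc_j(e)z_{v_j}+o(\rho). \tag{5.3}$$

Inserting this in the second expansion of (4.2) and using (4.4), we get, again uniformly,

$$\mathcal J\big(\mathcal T(z,v_\rho(e)),v_\rho(e)\big)=\rho\sum_jc_j(e)\Delta(v_j)+o(\rho). \tag{5.4}$$

Define a continuous map $w:B_\rho\times\Pi\to Y$ by

$$\frac1\rho\,\mathcal J\big(\mathcal T(z,v_\rho(e)),v_\rho(e)\big)=\sum_jc_j(e)\kappa_j+u+e+w(z,e). \tag{5.5}$$

For all small $\rho$, (5.3) gives $\mathcal T(z,v_\rho(e))\in B_\rho$, while (5.2) and (5.4) give $\|w(z,e)\|_Y\le2\epsilon$.

*Step 3. The fixed point.* For such $\rho$, (5.1) shows that the map

$$(z,e)\longmapsto\big(\mathcal T(z,v_\rho(e)),\ -\pi w(z,e)\big)$$

sends the closed convex set $B_\rho\times\Pi$ into itself. It is continuous, and its range is relatively compact by Lemma 4.1. By Schauder's theorem it has a fixed point $(z,e)$.

Put $v=v_\rho(e)\in V_{ad}$ and $w=w(z,e)$. By (4.1), $\bar y+z$ is a state for $v$. Since $e=-\pi w$, equation (5.5) becomes

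$$\mathcal J(z,v)=\sum_j\rho c_j(e)\kappa_j+\rho\,(u+w-\pi w).$$

The right side is a convex combination of $0$, the $\kappa_j$, and a point of $K^\circ$, the last with weight $\rho>0$. It therefore belongs to $K$ and has a negative first coordinate. So $(\bar y+z,v)$ is feasible and costs strictly less than $(\bar y,\bar v)$. These pairs tend to $(\bar y,\bar v)$ as $\rho\to0$, contradicting local optimality. □

### 5.2. Proof of Theorem 2.1

*Step 1. Multipliers.* By Proposition 5.1 and the Hahn–Banach theorem, some nonzero $y^*=(\bar\nu,\bar\lambda,\bar\mu)\in Y'$ is nonnegative on $\mathcal K$. Since $\Delta(\bar v)=0$ and $0\in K$,

$$\langle y^*,\kappa\rangle\le0\le\langle y^*,\Delta(v)\rangle\qquad\text{for all }\kappa\in K,\ v\in V_{ad}. \tag{5.6}$$

Varying $\kappa$ in one factor of $K$ at a time gives (2.2) and (2.3).

*Step 2. Adjoint state.* The functional $z\mapsto\langle y^*,\mathcal J'z\rangle$ is a measure $\mathfrak m\in\mathcal M(\overline Q)$. Its restrictions to $Q$, $\Sigma$ and $\overline\Omega_T$ are the right sides of (2.4). Theorem 3.3 provides $\bar p$ satisfying (2.4) and (2.5). The cases of (2.5) with an infinite exponent follow from the finite ones by inclusion.

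*Step 3. Minimum condition.* By (3.3), $\langle\mathfrak m,z_v\rangle=\int_\Sigma\bar p\,(g(\bar y,\bar v)-g(\bar y,v))$. Hence, for every $v\in V_{ad}$, the second inequality of (5.6) reads

$$0\le\langle y^*,\mathcal J(0,v)\rangle+\langle\mathfrak m,z_v\rangle=H_\Sigma(\bar y,v,\bar p,\bar\nu,\bar\lambda)-H_\Sigma(\bar y,\bar v,\bar p,\bar\nu,\bar\lambda).$$

This is (2.6). □

## REFERENCES

[1] D. G. Aronson, Harnack, Hölder, Gauss and Widder: Serrin's Parabolic Legacy, arXiv:1611.09417.

[2] D. G. Aronson, J. Serrin, Local Behavior of Solutions of Quasilinear Parabolic Equations, Arch. Rational Mech. Anal., Vol. 25 (1967), p. 81–122.

[3] E. R. Avakov, G. G. Magaril-Il'yaev, Schauder's Fixed Point Theorem and Pontryagin Maximum Principle, Izv. Ross. Akad. Nauk Ser. Mat., Vol. 88, No. 6 (2024), p. 3–22.

[4] E. Casas, Pontryagin's Principle for State-Constrained Boundary Control Problems of Semilinear Parabolic Equations, SIAM J. Control Optim., Vol. 35 (1997), p. 1297–1327.

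[5] E. Casas, J.-P. Raymond, H. Zidani, Pontryagin's Principle for Local Solutions of Control Problems with Mixed Control-State Constraints, SIAM J. Control Optim., Vol. 39 (2000), p. 1182–1203. Statement numbers refer to the preprint version.

[6] A. Fryszkowski, Continuous Selections for a Class of Non-Convex Multivalued Maps, Studia Math., Vol. 76 (1983), p. 163–174.

[7] H. Halkin, On the Necessary Condition for Optimal Control of Nonlinear Systems, J. Analyse Math., Vol. 12 (1964), p. 1–82.

[8] A. D. Ioffe, V. M. Tihomirov, "Theory of Extremal Problems", North-Holland, Amsterdam, 1979.

[9] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva, "Linear and Quasilinear Equations of Parabolic Type", Amer. Math. Soc., Providence, 1968.

[10] X. Li, J. Yong, "Optimal Control Theory for Infinite Dimensional Systems", Birkhäuser, Boston, 1995.

[11] H. Meinlschmidt, J. Rehberg, Hölder-Estimates for Non-Autonomous Parabolic Problems with Rough Data, Evol. Equ. Control Theory, Vol. 5 (2016), p. 147–184.

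[12] M. Motta, F. Rampazzo, An Abstract Maximum Principle for Constrained Minimum Problems, arXiv:2310.09845.

[13] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, E. F. Mishchenko, "The Mathematical Theory of Optimal Processes", Interscience, New York, 1962.

[14] J.-P. Raymond, H. Zidani, Pontryagin's Principle for State-Constrained Control Problems Governed by Parabolic Equations with Unbounded Controls, SIAM J. Control Optim., Vol. 36 (1998), p. 1853–1879.
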